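\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{lmodern,enumitem,amsfonts,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\M}{\bm{M}}
\newcommand{\s}{\bm{s}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\stab}{\operatorname{stab}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\paragraph{\underline{#1}}}

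\title{Sharp Stability Bounds for Projected Stochastic Gauss--Newton\\ in Overparameterized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gauss--Newton (SGN) builds its metric from the training data, so a sample that has been drawn once affects every later update. Cayci (2025) bounded this effect by a metric-mismatch term that grows quadratically with the number of iterations. We determine the worst-case uniform stability of SGN, up to one logarithmic factor, for wide networks with the square loss, unit batch size and an arbitrary convex parameter set. The mismatch term can be reduced substantially, but it cannot be removed. After one epoch on $n$ samples with step size $n^{-1/2}$, the worst-case stability of both the last and the averaged iterate is $\Theta(n^{-1/4})$, against $\Theta(n^{-1/2})$ for projected SGD. With step size $n^{-1/3}$, the stability of the last iterate does not even tend to zero. The lower bound holds for a randomly initialized $\tanh$ network with a well-conditioned tangent kernel. It uses a convex set on which the sampling noise sustains an oscillation, whose frequency is changed by a single sample through the metric.
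\end{abstract}

\section{Introduction}
On smooth convex losses, projected stochastic gradient descent (SGD) never amplifies a perturbation. Replacing one of $n$ samples therefore moves its $k$-th iterate by $O(hk/n)$ in expectation, where $h$ is the step size \citep{hardt}. Curvature-aware methods give the replaced sample a second way to act: it enters the preconditioner and stays there. To understand the stability of these methods, one has to know how much this second effect costs.

\citet{cayci} studied the question for SGN with a cumulative Gauss--Newton matrix, damping and metric projection. Let $h$ and $a$ be the learning rate and the weight of the Gauss--Newton matrix, each divided by the damping. For unit batch size and infinite width, Theorem~2 of that paper gives the worst-case bound
\begin{equation}\label{eq:old}
\bE\|w_k-w_k'\|\lesssim \frac{hk}{n}+\frac{ak^2}{n}
\end{equation}
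for two runs on neighboring training sets. The first term is the SGD rate. The second accounts for the mismatch between the two metrics, and it is of order $\sqrt n$ when $k=n$ and $a\asymp h\asymp n^{-1/2}$. This leaves two questions.
\begin{itemize}
\item \textbf{Necessity:} \textit{Does the data-dependent metric really make SGN less stable than SGD?}
\item \textbf{Rate:} \textit{If so, what is the correct order of the mismatch term?}
\end{itemize}
The difficulty comes from the projection. Without it, the effect of a fixed change of metric telescopes along the trajectory. With it, the effect can build up from one oscillation of the iterates to the next. We must therefore find out how strongly a projected stochastic method can oscillate under independent uniform sampling.

\subsection{Main Contributions}
We answer both questions for the square loss and unit batch size. To our knowledge, no stability lower bound separating a Gauss--Newton method from SGD was known.

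\paragraph{\textbullet\hskip 3pt An improved upper bound.} Up to a factor $\log k$, the term $ak^2/n$ in \eqref{eq:old} can be replaced by
\[
\frac kn\cdot\min\Big\{ahk^{3/4},\ a\sqrt k,\ h\sqrt{a\min\{k,n\}}\Big\}
\]
(Theorem~\ref{thm:upper}). The bound needs no assumption on the spectrum of the tangent kernel.

\paragraph{\textbullet\hskip 3pt A matching lower bound.} For all $n$, $k$ and $a\le h\le1/50$, the resulting rate, truncated at the trivial bound $\min\{1,k/n\}$, is attained by the last iterate on a wide two-layer $\tanh$ network with a suitable convex parameter set (Theorem~\ref{thm:lower}). The averaged iterate attains it as well when $h\le k^{-1/2}$. The example has a well-conditioned kernel, so the non-degeneracy assumption of \citet{cayci} does not exclude it.

\paragraph{\textbullet\hskip 3pt A sharp damping threshold.} For a fixed ratio $h/a$, SGN is as stable as SGD in the worst case precisely when $1/a\gtrsim\min\{k^{3/4},n\}$, up to logarithmic factors (Corollary~\ref{cor:rates}).

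\subsection{Related Works}
\paragraph{Stability of preconditioned methods.} The closest work is \citet{cayci}, whose algorithm builds on the incremental method of \citet{bertsekas}. \citet{nguyen} give upper bounds for diagonal adaptive methods. \citet{vary} analyze the on-average stability of SGD with a fixed preconditioner, for which no metric mismatch arises.

\paragraph{Stability lower bounds.} Uniform stability was introduced by \citet{bousquet}. Known sources of instability beyond the SGD rate include non-smooth losses \citep{bassily}, acceleration \citep{chen,attia} and non-affine aggregation of gradients \citep{boudou}. \citet{vansover} show that mirror descent with a non-quadratic regularizer can amplify a perturbation exponentially. Our mechanism is different. It is already present in linear least squares with orthonormal features, where the metric is well conditioned and does not depend on the iterates.

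\paragraph{Techniques.} The upper bound uses the one-step inequality behind the online Newton step \citep{hazan}, the device of taking a past iterate as comparator \citep{shamir}, and a dyadic estimate in the style of \citet{young}. In the lower bound, storing the history of the run in extra coordinates is an idea from \citet{amir} and \citet{schliserman}. Rotating a vector by many nearly parallel projections is also a known device; see \citet{kopecka}. The new step is to make i.i.d.\ sampling drive such a rotation on one fixed convex set.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|w\|_{\M}^2=w^\top\M w$. The imaginary unit is $\ii$. Constants hidden in $\lesssim$ depend only on the number $L$ of Assumption~\ref{as:model}, unless stated otherwise. Throughout, $k\ge3$.

\section{Problem Setup}
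\subsection{Supervised Learning and Uniform Stability}
A sample is a pair $\bm z=(\bm x,y)\in\bR^d\times\bR$ with $\|\bm x\|\le1$ and $|y|\le1$. A model $\varphi(\bm x;w)$ with parameter $w\in\bR^p$ incurs the loss $\ell(w;\bm z)=\frac12(\varphi(\bm x;w)-y)^2$. Two training sets $\s,\s'$ of size $n$ are \emph{neighbors} if they differ in one sample. The uniform stability of a randomized output $w=w(\s)$ is
\[
\stab(w):=\sup_{\s,\s'\text{ neighbors}}\ \sup_{\bm z}\ \bE\big[\ell(w(\s);\bm z)-\ell(w(\s');\bm z)\big].
\]

\subsection{Wide Neural Networks}
Training starts at a point $w_0$ of a compact convex set $\cC\subset\bR^p$.
\begin{assumption}\label{as:model}
There are $L\ge1$ and $\varepsilon\ge0$ such that $\cC$ has diameter at most $L$ and, for all $w\in\cC$ and all samples $(\bm x,y)$,
\[
|\varphi(\bm x;w)-y|\le L,\qquad\|\nabla\varphi(\bm x;w)\|\le L,\qquad\|\nabla\varphi(\bm x;w)-\nabla\varphi(\bm x;w_0)\|\le\varepsilon .
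\]
\end{assumption}
The upper bound applies to every such model, of any depth. The lower bound uses the network
\begin{equation}\label{eq:net}
\varphi(\bm x;w)=\frac1{\sqrt m}\sum_{r=1}^m c^{(r)}\tanh\ip{W^{(r)}}{\bm x},\qquad w=(c^{(r)},W^{(r)})_{r\in[m]},
\end{equation}
with the symmetric initialization of \citet[Corollary~1]{cayci}. That is, the first $m/2$ pairs $(c^{(r)},W^{(r)})$ are independent standard Gaussian vectors, and the remaining pairs are their copies with the sign of $c^{(r)}$ reversed. Then $\varphi(\cdot\,;w_0)=0$ and $\|\nabla\varphi\|^2\le1+\|c\|^2/m$. The Hessian is block diagonal, with blocks of norm $O((1+|c^{(r)}|)/\sqrt m)$. Hence, with probability tending to one as $m\to\infty$, every $\cC$ of diameter at most $2$ satisfies Assumption~\ref{as:model} with $L=5$ and $\varepsilon=O(\sqrt{\log m/m})$, and $\|\nabla\varphi\|\le2$ on $\cC$.

\section{Stochastic Gauss--Newton with Metric Projection}
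Let $I_0,I_1,\dots$ be independent and uniform on $[n]$, and let $g_t=\nabla\ell(w_t;\bm z_{I_t})$. Given a learning rate $\eta>0$, a weight $\alpha\ge0$ and a damping factor $\lambda>0$, SGN forms
\[
\bm H_t=\lambda\bm I+\alpha\sum_{s=0}^t\nabla\varphi(\bm x_{I_s};w_s)\nabla\varphi(\bm x_{I_s};w_s)^\top
\]
and takes $w_{t+1}$ to be the $\|\cdot\|_{\bm H_t}$-projection of $w_t-\eta\bm H_t^{-1}g_t$ onto $\cC$. Set
\[
h:=\eta/\lambda,\qquad a:=\alpha/\lambda,\qquad\M_t:=\bm H_t/\lambda .
\]
Then $w_{t+1}$ is the unique point of $\cC$ such that
\begin{equation}\label{eq:vi}
\ip{hg_t+\M_t(w_{t+1}-w_t)}{w-w_{t+1}}\ge0\qquad\text{for all }w\in\cC .
\end{equation}
The case $a=0$ is projected SGD with step size $h$. We assume $a\le h$, which includes the range $\eta/\alpha\ge2$ of the convergence theorem of \citet{cayci}.

The averaged iterate is $\widehat w_k=\frac1k\sum_{t<k}w_t$. Primes refer to the run on a neighboring set $\s'$ with the same $w_0$ and the same indices $I_t$, and $\Delta_t:=w_t-w_t'$.

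\section{Sharp Stability Bounds for SGN}
The rate that governs the problem is
\begin{equation}\label{eq:rate}
\fS:=\min\Big\{1,\ \frac kn,\ \frac kn\Big(h+\min\big\{ahk^{3/4},\ a\sqrt k,\ h\sqrt{a(k\wedge n)}\big\}\Big)\Big\}.
\end{equation}
Its first two entries are trivial bounds: $\cC$ is bounded, and the two runs agree until the replaced sample is drawn.

\subsection{Upper Bound}\label{sec:upper}
\begin{theorem}[Uniform stability of SGN]\label{thm:upper}
Let Assumption~\ref{as:model} hold and let $0\le a\le h\le1/(2L^2)$. For any neighbors $\s,\s'$,
\[
\bE\max_{t\le k}\|\Delta_t\|\lesssim
\underbrace{\frac{hk}n}_{\text{SGD rate}}
+\underbrace{\frac kn\Big(a\log k+\min\big\{ahk^{3/4},\,a\sqrt k,\,h\sqrt{a(k\wedge n)\log k}\big\}\Big)}_{\text{metric mismatch}}
+\underbrace{\varepsilon hk(1+ak)}_{\text{finite width}} .
\]
In particular, $\stab(w_k)$ and $\stab(\widehat w_k)$ are $\lesssim\fS\log k+\varepsilon hk(1+ak)$.
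\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\subsection{Matching Lower Bound}\label{sec:lower}
\begin{theorem}[Instability of SGN]\label{thm:lower}
Fix $n$, $k$ and $0\le a\le h\le1/50$, and consider the network \eqref{eq:net} with $d=n+2$. With probability tending to one over $w_0$ as $m\to\infty$, there are a compact convex set $\cC\ni w_0$ of diameter at most $2$ and neighbors $\s,\s'$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For both training sets and all $w\in\cC$, the kernel matrix $[\ip{\nabla\varphi(\bm x_i;w)}{\nabla\varphi(\bm x_j;w)}]_{i,j\in[n]}$ is $\succeq\frac12\bm I$.
\item We have $\bE\|\Delta_k\|\gtrsim\fS$, and this pair of training sets witnesses $\stab(w_k)\gtrsim\fS$.
\item If $h\le k^{-1/2}$, it also witnesses $\stab(\widehat w_k)\gtrsim\fS$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. By (i) and $\|\nabla\varphi\|\le2$, the kernel and step-size conditions of \citet[Theorem~2]{cayci} hold for these training sets whenever $\eta/\alpha\ge100$. So no analysis under those conditions can improve on $\fS$.

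The next statement follows by substitution into the two theorems. In it, ``worst case'' means the supremum over convex sets $\cC$ of diameter at most $2$, for the network \eqref{eq:net} with $d=n+2$ and $m\to\infty$.
\begin{corollary}[Separation from SGD]\label{cor:rates}
Fix $\xi=\eta/\alpha\ge1$, and let the implied constants depend on $\xi$.
\begin{enumerate}[label=(\roman*)]
\item If $k=n$ and $h=n^{-1/2}$, the worst-case stability of $w_k$ and of $\widehat w_k$ is $\Theta(n^{-1/4})$. For projected SGD it is $\Theta(n^{-1/2})$.
\item If $k=n$ and $h=n^{-1/3}$, the worst-case stability of $w_k$ is $\Theta(1)$. For projected SGD it is $\Theta(n^{-1/3})$.
\item Let $k\to\infty$, $h\to0$ and $hk/n\to0$. Then $\fS=O(hk/n)$ if and only if $\lambda/\alpha\gtrsim k^{3/4}\wedge n$.
\end{enumerate}
\end{corollary}

\begin{remark}[Optimization vs.\ stability]
For fixed $\xi\ge2$ and infinite width, Theorem~1 of \citet{cayci} and the inequality $\log\det\M_k\lesssim ak$ give the rank-free optimization bound $O(1/(hk)+h)$. To make the sum of this bound and $\fS$ of order $n^{-1/2}$, one needs $hk\asymp\sqrt n$ and $\fS\asymp hk/n$. By Corollary~\ref{cor:rates}(iii), this is possible exactly when $k\gtrsim n^{3/2}$. The same argument for SGD needs only $k\asymp n$ iterations.
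\end{remark}

\begin{remark}[Scope]
The set $\cC$ in Theorem~\ref{thm:lower} is built for the purpose and depends on $n,k,h,a$ and $w_0$. The theorem limits every guarantee that covers all convex sets, as that of \citet{cayci} does. It leaves room for better bounds on particular sets such as balls. It concerns uniform stability and does not imply a large generalization gap.
\end{remark}

\subsection{Stability Analysis of SGN}
We outline both proofs for a linear model, in the case where the replaced sample is drawn once, early in the run.

\step{Upper bound.} Let $\phi$ be the feature of that sample, $u_t=\ip\phi{\Delta_t}$ and $v_t=\ip\phi{w_t}$. The extra term $a\phi\phi^\top$ in the metric changes $\|\Delta_k\|^2$ by about $a\sum_tu_{t+1}(v_{t+1}-v_t)$. In $P$ steps, the noise moves $v$ by at most about $h\sqrt P$. So the part of $v$ that varies on time scales longer than $P$ has total variation about $hk/\sqrt P$. The remaining part has $\ell^2$-norm about $h\sqrt{kP}$, and it is handled by summation by parts. The two estimates balance at $P=\sqrt k$, which gives $ahk^{3/4}$.

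\step{Lower bound.} To attain this, the iterates must oscillate coherently, with period of order $P$ and amplitude of order $h\sqrt P$. We design $\cC$ so that the projection writes each new draw on a tape whose entries fade with age. Up to a permutation of coordinates, a random draw then simply shifts the tape. The tape is coupled to a planar coordinate, the \emph{dial}, and each shift turns the dial by an angle of order $1/P$. The amplitude shrinks by a fraction $O(1/P^2)$ per step, so the rotation lasts for $k$ steps if $P\ge\sqrt k$.

The replaced sample adds weight $a$ to the metric of the dial and slows it down by a fraction of order $a$. The two runs drift apart in phase by $ak/P$, and hence in distance by $h\sqrt P\cdot ak/P$. The choice $P\asymp\max\{\sqrt k,ak\}$ gives $\min\{ahk^{3/4},h\sqrt{ak}\}$. For the averaged iterate, we switch the coupling off gradually. The dial then stops, and averaging no longer cancels the phase difference.

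\section{Conclusions}
We determined the worst-case uniform stability of projected SGN on wide networks up to a logarithmic factor. The data-dependent metric has a polynomial cost, even with a well-conditioned kernel, and the cost disappears at an explicit level of damping. Three questions remain open: the dependence on the batch size, the rate of the averaged iterate for $h\gg k^{-1/2}$, and whether the logarithms in Theorem~\ref{thm:upper} are needed.

\appendix
\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
Write $d_t=w_{t+1}-w_t$. Taking $w=w_t$ in \eqref{eq:vi} gives $\|d_t\|\le h\|g_t\|\lesssim h$. For any two runs on the same set $\cC$, adding their inequalities \eqref{eq:vi} gives
\begin{equation}\label{eq:mono}
\ip{h(g_t-g_t')+\M_td_t-\M_t'd_t'}{\Delta_{t+1}}\le0 .
\end{equation}

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\|\psi_t\|\le L$, $0\le a\le h\le1/(2L^2)$ and $\bm G_t=\bm I+a\sum_{s=0}^t\psi_s\psi_s^\top$. Suppose that vectors $\Delta_t,f_t$ satisfy $\Delta_0=0$ and
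\[
\ip{\bm G_t(\Delta_{t+1}-\Delta_t)+h\psi_t\psi_t^\top\Delta_t}{\Delta_{t+1}}\le\ip{f_t}{\Delta_{t+1}},\qquad t<k .
\]
Then, for all $T\le k$,
\[
\|\Delta_T\|^2+\frac12\sum_{t<T}\|\Delta_{t+1}-\Delta_t\|^2\le2\sum_{t<T}\ip{f_t}{\Delta_{t+1}} .
\]
In particular, $\max_{t\le k}\|\Delta_t\|\le2\sum_{t<k}\|f_t\|$.
\end{lemma}
\begin{proof}
Let $D=\Delta_{t+1}-\Delta_t$. Then
\begin{align*}
2\ip{\bm G_tD}{\Delta_{t+1}}&=\|\Delta_{t+1}\|_{\bm G_t}^2-\|\Delta_t\|_{\bm G_{t-1}}^2-a\ip{\psi_t}{\Delta_t}^2+\|D\|_{\bm G_t}^2,\\
2h\ip{\psi_t}{\Delta_t}\ip{\psi_t}{\Delta_{t+1}}&\ge h\ip{\psi_t}{\Delta_t}^2-hL^2\|D\|^2 .
\end{align*}
Add these two lines and sum over $t<T$.
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
Under the hypotheses of Theorem~\ref{thm:upper}, let $\|\phi_j\|\le L$ and $\|\nabla\varphi(\bm x_j;w)-\phi_j\|\le\varepsilon'$ for all $j\in[n]$ and $w\in\cC$. Let $w_t^\circ$ be the SGN iterates of the affine model $\varphi(\bm x_j;w_0)+\ip{\phi_j}{w-w_0}$, with the same labels and indices. Then $\max_{t\le k}\|w_t-w_t^\circ\|\lesssim\varepsilon'hk(1+ak)$.
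\end{lemma}
\begin{proof}
At the point $w_t$, the loss gradients of the two models differ by $O(\varepsilon')$. Their metrics differ by $O(a(t+1)\varepsilon')$ in operator norm, and $\|d_t\|\lesssim h$. By \eqref{eq:mono}, Lemma~\ref{lem:energy} applies to $w_t-w_t^\circ$ with $\psi_t=\phi_{I_t}$ and $\|f_t\|\lesssim h\varepsilon'(1+ak)$.
\end{proof}

In the rest of this section the model is affine with features $\phi_j$, and the runs are continued beyond time $k$.

\begin{lemma}[Increments]\label{lem:incr}
Suppose that the $I_t$ are independent and uniform, except that one of them may be fixed. For integers $1\le P\le T$,
\[
\frac1P\sum_{t=T}^{3T}\bE\|w_{t+P}-w_t\|^2\lesssim h^2T+\frac PT .
\]
\end{lemma}
\begin{proof}
Let $\ell_s=\ell(\cdot\,;\bm z_{I_s})$. For $w\in\cC$, inequality \eqref{eq:vi} and $-2h\ip{g_s}{d_s}\le h^2\|g_s\|^2+\|d_s\|^2$ give
\[
\|w_{s+1}-w\|_{\M_s}^2\le\|w_s-w\|_{\M_{s-1}}^2+a\ip{\phi_{I_s}}{w_s-w}^2+2h\ip{g_s}{w-w_s}+h^2\|g_s\|^2 .
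\]
We have $\ip{g_s}{w-w_s}=\ell_s(w)-\ell_s(w_s)-\frac12\ip{\phi_{I_s}}{w_s-w}^2$ and $a\le h$. Therefore
\begin{equation}\label{eq:onestep}
\|w_{s+1}-w\|_{\M_s}^2\le\|w_s-w\|_{\M_{s-1}}^2+2h\big(\ell_s(w)-\ell_s(w_s)\big)+O(h^2).
\end{equation}
Let $F$ be the empirical risk and $\mathcal E_s=\bE F(w_s)-\min_\cC F\ge0$. If $w$ depends only on the draws before time $s$, we may replace $\ell_s$ by $F$ when taking expectations in \eqref{eq:onestep}. At the one fixed step, this replacement costs $O(h\|w_s-w\|)$.

Taking $w$ to be a minimizer of $F$ and summing gives $h\sum_{s\le3T}\mathcal E_s\lesssim1+h^2T$. Next take $w=w_t$ and sum over $t\le s<t+P$. Since $\|w_s-w_t\|\lesssim hP$, we obtain
\[
\bE\|w_{t+P}-w_t\|^2\le2h\sum_{j<P}(\mathcal E_t-\mathcal E_{t+j})+O(h^2P).
\]
Multiply by $t$ and sum over $0\le t\le3T$, using $\sum_{t\le3T}t(\mathcal E_t-\mathcal E_{t+j})\le j\sum_{s\le3T}\mathcal E_s$. This gives
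\[
T\sum_{t=T}^{3T}\bE\|w_{t+P}-w_t\|^2\lesssim P^2(1+h^2T)+h^2PT^2 .
\]
Dividing by $TP$ proves the claim.
\end{proof}

Assume without loss of generality that $\s$ and $\s'$ differ in the sample with index $n$, whose features are $\phi_n$ and $\phi_n'$. Define
\[
Q^2:=\max_{t\le k}\|\Delta_t\|^2+\sum_{t<k}\|\Delta_{t+1}-\Delta_t\|^2,\qquad
V_{T,P}^2:=\frac1P\sum_{t=T}^{3T}\big(\|w_{t+P}-w_t\|^2+\|w'_{t+P}-w'_t\|^2\big).
\]
Let $(u_t,v_t)$ denote either $(\ip{\phi_n}{\Delta_t},\ip{\phi_n}{w_t-w_0})$ or $(\ip{\phi_n'}{\Delta_t},\ip{\phi_n'}{w_t'-w_0})$. For the rest of this section, $T$, $P$ and $P_T$ range over $\{1,2,4,\dots\}$.

\begin{lemma}[Dyadic estimate]\label{lem:young}
For every integer interval $\cI\subset[T,2T)\cap[0,k)$ and every $P_T\le T$,
\[
\Big|\sum_{t\in\cI}u_{t+1}(v_{t+1}-v_t)\Big|\lesssim Q\sqrt{T/P_T}\,V_{T,P_T}+\sum_{P<P_T}\Big(Q+\min\{\sqrt P\,Q,\,V_{T,P}\}\Big)V_{T,P}.
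\]
\end{lemma}
\begin{proof}
Let $B_P=\frac1P\sum_{t\in\cI}u_t(v_{t+P}-v_t)$. By Cauchy--Schwarz, the sum on the left differs from $B_1$ by $O(QV_{T,1})$, and $|B_P|\lesssim Q\sqrt{T/P}\,V_{T,P}$. With $D_t=v_{t+P}-v_t$, we have
\[
2P(B_{2P}-B_P)=\sum_{t\in\cI\cap(\cI+P)}(u_{t-P}-u_t)D_t+\sum_{t\in(\cI+P)\setminus\cI}u_{t-P}D_t-\sum_{t\in\cI\setminus(\cI+P)}u_tD_t .
\]
The sequence $D$ has $\ell^2$-norm $\lesssim\sqrt PV_{T,P}$ on $[T,3T]$. In the first sum, the sequence $u_{t-P}-u_t$ has $\ell^2$-norm $\lesssim PQ$ by the triangle inequality. Its norm is also $\lesssim\sqrt PV_{T,P}$, because $\Delta=w-w'$. Each of the other two sums has at most $P$ terms. Thus
\[
|B_{2P}-B_P|\lesssim\big(\min\{\sqrt PQ,V_{T,P}\}+Q\big)V_{T,P},
\]
and we sum over $P<P_T$.
\end{proof}

Both theorems are proved using the notation
\begin{equation}\label{eq:param}
\omega:=1\wedge\frac kn,\qquad\bar N:=\max\Big\{1,\frac kn\Big\},\qquad\delta:=a\bar N,\qquad R:=\min\big\{1,\ h\delta k^{3/4},\ \delta\sqrt k,\ h\sqrt{\delta k}\big\}.
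\end{equation}
Note that $\omega\bar N=k/n$ and $\fS=\omega\min\{1,h\bar N+R\}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:lin} with $\phi_j=\nabla\varphi(\bm x_j;w_0)$, it suffices to treat affine models. If $k<n$, then
\[
\bE\max_{t\le k}\|\Delta_t\|\le\frac1n\sum_{s<k}\bE\Big[\max_{t\le k}\|\Delta_t\|\ \Big|\ I_s=n\Big].
\]
Let $\bE_*$ denote any one of these conditional expectations if $k<n$, and let $\bE_*=\bE$ otherwise. It is enough to prove
\begin{equation}\label{eq:goal}
\bE_*\max_{t\le k}\|\Delta_t\|\lesssim h\bar N+\delta\log k+\min\big\{\delta\sqrt k,\ h\delta k^{3/4},\ h\sqrt{\delta k\log k}\big\}.
\end{equation}
Let $N_t=\#\{s\le t:I_s=n\}$ and $N=N_{k-1}$, and write $\|X\|_*=(\bE_*X^2)^{1/2}$. Then $\|N\|_*\lesssim\bar N$, and Lemma~\ref{lem:incr} gives
\begin{equation}\label{eq:V}
\|V_{T,P}\|_*\lesssim h\sqrt T+\sqrt{P/T}.
\end{equation}
By \eqref{eq:mono}, Lemma~\ref{lem:energy} applies with $\psi_t=\phi_{I_t}\one\{I_t\ne n\}$ and
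\[
f_t=-h(g_t-g_t')\one\{I_t=n\}-aN_t\big(\phi_n\phi_n^\top d_t-\phi_n'\phi_n'^\top d_t'\big).
\]
On $[0,k)$, the function $t\mapsto N_t$ is a sum of $N$ indicators of intervals. Hence
\begin{equation}\label{eq:Q}
Q^2\lesssim hNQ+aN\mathcal A,\qquad\mathcal A:=\max_{(u,v)}\ \max_{\cI\subset[0,k)}\Big|\sum_{t\in\cI}u_{t+1}(v_{t+1}-v_t)\Big|,
\end{equation}
where $\cI$ ranges over intervals. This proves \eqref{eq:goal} if $a=0$. For $a>0$, we bound $\mathcal A$ in three ways.

\step{The bound $\delta\sqrt k$.} Since $|v_t|\lesssim1$, summation by parts gives $\mathcal A\lesssim Q+\sum_{t<k}|u_{t+1}-u_t|\lesssim Q\sqrt k$. So $\bE_*Q\lesssim h\bar N+\delta\sqrt k$.

\step{The bound $h\delta k^{3/4}$.} Split $\cI$ into its intersections with $\{0\}$ and with the blocks $[T,2T)$, $T<k$. The term $t=0$ is $O(hQ)$. On each block, apply Lemma~\ref{lem:young} with $P_T\in(\sqrt T/2,\sqrt T]$. This gives $\mathcal A\lesssim QY$, where
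\[
Y=h+\sum_{T<k}\Big(\sqrt{T/P_T}\,V_{T,P_T}+\sum_{P<P_T}\sqrt P\,V_{T,P}\Big).
\]
By \eqref{eq:V}, $\|Y\|_*\lesssim\sum_{T<k}(hT^{3/4}+1)\lesssim hk^{3/4}+\log k$. Now \eqref{eq:Q} gives $Q\lesssim N(h+aY)$, so Cauchy--Schwarz yields $\bE_*Q\lesssim h\bar N+\delta\log k+h\delta k^{3/4}$.

\step{The bound $h\sqrt{\delta k\log k}$.} We may assume $\delta\log k\le1$, since otherwise \eqref{eq:goal} follows from $\|\Delta_t\|\le L$. Let $P_T$ be the largest power of two not exceeding $\max\{1,\delta T\}$. Lemma~\ref{lem:young} gives $\mathcal A\lesssim QY'+Z$, where
\[
Y'=h+\sum_{T<k}\Big(\sqrt{T/P_T}\,V_{T,P_T}+\sum_{P<P_T}V_{T,P}\Big),\qquad Z=\sum_{T<k}\sum_{P<P_T}V_{T,P}^2 .
\]
We have $T/P_T\le2/\delta$ and $\sum_{P<P_T}P\le\delta T$. So \eqref{eq:V} implies
\[
\|Y'\|_*\lesssim h\sqrt{k/\delta}+(h\sqrt k+1)\log k,\qquad\bE_*Z\lesssim(h^2k+\delta)\log k .
\]
By \eqref{eq:Q}, $Q\lesssim N(h+aY')+\sqrt{aNZ}$. Using Cauchy--Schwarz and $\delta\log k\le\sqrt{\delta\log k}$, we get $\bE_*Q\lesssim h\bar N+\delta\log k+h\sqrt{\delta k\log k}$.

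This proves \eqref{eq:goal}. The last assertion of the theorem follows because the loss is $L^2$-Lipschitz on $\cC$ and $\bE\max_{t\le k}\|\Delta_t\|\le L\omega$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
We first prove the lower bound for a linear model. An \emph{orthonormal instance} consists of orthonormal vectors $\phi_1,\dots,\phi_{n+2}$ in a Euclidean space, a compact convex subset $K$ of the unit ball, a starting point $w_0\in K$, and labels $y_1,\dots,y_{n+1}$ with $|y_j-\ip{\phi_j}{w_0}|\le1$. The prediction on sample $j$ is $\ip{\phi_j}w$, and SGN is run on $K$. The set $\s$ consists of the samples $1,\dots,n$, and $\s'$ has sample $n+1$ in place of sample $n$. The vector $\phi_\star:=\phi_{n+2}$ serves as a test feature.

\begin{proposition}\label{prop:linear}
For $0\le a\le h\le1/2$, there is an orthonormal instance with $|\bE\ip{\phi_\star}{\Delta_k}|\gtrsim\fS$. If $h\le k^{-1/2}$, the instance also satisfies $|\bE\ip{\phi_\star}{\widehat w_k-\widehat w_k'}|\gtrsim\fS$.
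\end{proposition}

\subsection{Reductions}
For a binomial variable $N'$ and $0<x\le1$, we have
\begin{equation}\label{eq:binom}
\bE[1\wedge xN']\ge1-\bE e^{-xN'}\ge1-e^{-x\bE N'/2}\ge\tfrac14(1\wedge x\bE N').
\end{equation}

\step{The SGD term.} Take $K=\{x(\phi_n+\phi_\star)/\sqrt2:0\le x\le1\}$ and $w_0=0$. Let $y_n=1/\sqrt2$, and let all other labels be zero. The run on $\s'$ does not move. In the run on $\s$, the $j$-th draw of the index $n$ multiplies $1-x$ by $1-h/(2+aj)$, and other draws have no effect. So $x$ is nondecreasing, and $x\gtrsim1\wedge hN'$ after $N'$ such draws. Applying \eqref{eq:binom} to the first $\lfloor k/2\rfloor$ draws, we see that both expectations in Proposition~\ref{prop:linear} are $\gtrsim1\wedge(hk/n)=\omega(1\wedge h\bar N)$. This proves the proposition when $R\le C_0h\bar N$, for any fixed constant $C_0$.

\step{Large $a$.} The case $a>1/\log k$, in which $h>k^{-1/2}$, reduces to the case $a=1/\log k$. Let $\varsigma^2=1/(a\log k)$ and take an instance for the parameters $(\varsigma^2h,\varsigma^2a)$. These parameters have $R\gtrsim1$, so their rate is $\gtrsim\omega\ge\fS$. For $j\le n+1$, replace $\phi_j$ by $\varsigma\phi_j+\sqrt{1-\varsigma^2}\,\phi_j^\perp$ and $y_j$ by $\varsigma y_j$, where the $\phi_j^\perp$ are new orthonormal directions. On $K$, inequality \eqref{eq:vi} for the new instance with parameters $(h,a)$ coincides with that for the old instance.

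\step{The remaining case.} From now on, assume $a\le1/\log k$ and $R\ge C_0h\bar N$. The inequalities $R\le1$ and $R\le h\sqrt{\delta k}$ give $a\bar N\le h\bar N\le1/C_0$ and $a(k\wedge n)\ge C_0^2$. Therefore
\begin{equation}\label{eq:regime}
\delta\le1/C_0,\qquad k\wedge n\ge C_0^2,\qquad k\le n/a\le n^2 .
\end{equation}
We use small constants $c_0,c_1$ and large constants $C_1,C_0$. They are absolute and are chosen in this order. Let $\chi=\one\{h\le k^{-1/2}\}$ and
\[
P=\big\lceil\max\{\sqrt k,\,C_1\delta k\}\big\rceil,\quad b=c_1\big(h\wedge P^{-1/2}\big),\quad\varrho=c_1b\sqrt P,\quad k_0=\lfloor c_0k\rfloor,\quad\kappa_t=\Big(1-\frac{\chi t}{k_0}\Big)_+ .
\]
By \eqref{eq:regime}, $8\le P\le k_0$ once $C_0$ is large.

\subsection{The Dial}
For $j\in\mathbb Z$, define
\[
q_j=\sqrt{\frac4{3P}}\,\sin^2\Big(\frac{\pi j}P\Big)e^{-\ii j/P}\,\one\{0\le j\le P\}.
\]
The function $x\mapsto\sin^2(\pi x)e^{-\ii x}\one_{[0,1]}(x)$ has a bounded Lipschitz derivative on $\bR$. Hence
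\begin{equation}\label{eq:qsmooth}
|q_j-q_{j-1}|\lesssim P^{-3/2},\qquad|q_{j+1}-2q_j+q_{j-1}|\lesssim P^{-5/2}.
\end{equation}
Expanding $\sin^2x=(1-\cos2x)/2$ gives
\begin{equation}\label{eq:S}
2\sum_j|q_j|^2=1,\qquad S:=2\sum_jq_{j-1}\bar q_j=\frac{2+\cos(2\pi/P)}3\,e^{\ii/P}.
\end{equation}
Given weights $\delta_t\ge0$, the dial $\theta_t\in\mathbb C$ will obey the recursion
\begin{equation}\label{eq:dial}
\theta_{t+1}-\theta_t+\delta_t\re(\theta_{t+1}-\theta_t)=\kappa_{t+1}\big(S\kappa_t\theta_t-\kappa_{t+1}\theta_{t+1}\big).
\end{equation}
Solving for $\theta_{t+1}$ gives
\begin{equation}\label{eq:dial2}
\theta_{t+1}=(1+\mu_t)\theta_t-2\gamma_t\re(\mu_t\theta_t),\qquad\mu_t:=\frac{\kappa_{t+1}(S\kappa_t-\kappa_{t+1})}{1+\kappa_{t+1}^2},\qquad\gamma_t:=\frac{\delta_t}{2(1+\kappa_{t+1}^2+\delta_t)} .
\end{equation}
We have $|S-1|\le2/P$, $1-\re S\le8/P^2$ and $\sqrt k\le P\le k_0$. It follows that
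\begin{equation}\label{eq:mu}
|\mu_t|\le\frac2P,\qquad\im\mu_t\ge0,\qquad\sum_{t<k}\big(|\re\mu_t|+|\mu_t|^2\big)\le9,\qquad|\theta_{t+1}-\theta_t|\le\frac2P|\theta_t| .
\end{equation}
Let $\theta'$ be a nonzero solution with all $\delta_t=0$, so that $\theta'_{t+1}=(1+\mu_t)\theta'_t$. By \eqref{eq:mu}, $|\theta_t'|\le C_*|\theta_k'|$ for all $t\le k$, where $C_*\ge1$ is an absolute constant that does not depend on $c_0$. We set $c_0=1/(4C_*)$. We choose $\theta_0'$ so that $\theta_k'=\varrho/(e^3C_*)$, which is real and positive.

\begin{lemma}[Detuning]\label{lem:detune}
Let $0\le\delta_0\le\dots\le\delta_{k-1}\le\delta_*$, and suppose that $\Theta:=\delta_*k/P\le1$. Let $\theta$ solve \eqref{eq:dial} with $\theta_0=\theta_0'$, and put $\Phi_t=\sum_{s<t}\gamma_s\im\mu_s$. Then, for all $t\le k$,
\[
|\theta_t|\le\varrho\qquad\text{and}\qquad|\theta_t-\theta_t'+\ii\theta_t'\Phi_t|\lesssim\varrho(\Theta^2+\delta_*).
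\]
\end{lemma}
\begin{proof}
Let $A_t=\theta_t/\theta_t'$ and $E_t=\overline{\theta_t'}/\theta_t'$. Then $A_0=1$ and $|E_t|=1$, and \eqref{eq:dial2} reads
\[
A_{t+1}-A_t=-\frac{\gamma_t}{1+\mu_t}\big(\mu_tA_t+\bar\mu_tE_t\bar A_t\big).
\]
Since $\gamma_t\le\delta_*/2$, we get $|A_{t+1}-A_t|\le(3\delta_*/P)|A_t|$. Hence $|A_t|\le e^3$, which gives $|\theta_t|\le\varrho$, and $|A_t-1|\lesssim\Theta$. Replacing $A_t$ by $1$ on the right-hand side, we obtain
\[
A_t-1=-\sum_{s<t}\frac{\gamma_s\mu_s}{1+\mu_s}-\sum_{s<t}\frac{\gamma_s\bar\mu_sE_s}{1+\mu_s}+O(\Theta^2).
\]
By \eqref{eq:mu}, the first sum is $\ii\Phi_t+O(\delta_*)$. For the second, we use the identity
\[
\frac{\bar\mu_sE_s}{1+\mu_s}=\frac{E_{s+1}-E_s}2+\frac{E_s\re\mu_s}{1+\mu_s}.
\]
The sequence $\gamma_s$ is nondecreasing. So summation by parts and \eqref{eq:mu} show that the second sum is $O(\delta_*)$. Multiplying by $\theta_t'$ completes the proof.
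\end{proof}

\subsection{The Convex Set}
A \emph{word} is a tuple $(i_0,\dots,i_4)$ of distinct elements of $[n-1]$. A \emph{cell} is a word or one of $2P$ extra symbols. The ambient space is the orthogonal sum of the following blocks:
\begin{itemize}[itemsep=0pt]
\item the \emph{pointer}, spanned by $\phi_1,\dots,\phi_{n-1}$;
\item four \emph{tapes}, indexed by $\zeta\in\{1,\ii,-1,-\ii\}$, each with an orthonormal basis $(e_{\mathsf c})$ indexed by the cells;
\item the \emph{dial} $\mathbb C$, with real axis $\phi_n$ and imaginary axis $\phi_\star$;
\item a one-dimensional \emph{counter};
\item the line spanned by $\phi_{n+1}$, in which all our points have coordinate zero.
\end{itemize}
The labels are $y_1=\dots=y_{n-1}=1$ and $y_n=y_{n+1}=0$. Put $D=k+2P$, $\beta=h/5$ and $\tau=\chi b\sqrt{2/D}$. For $0\le j\le D$ and $u\in\mathbb C$, let
\[
r_j=b\Big(2-\frac jP\Big)_+^2+\chi b\Big(2-\frac jD\Big),\qquad z_j^\zeta(u)=r_j+\re(\zeta uq_j).
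\]
Consider an integer $0\le t\le k$, a list $\mathbf c=(\mathsf c_0,\dots,\mathsf c_{t+2P})$ of distinct cells in which $\mathsf c_0=(i_0,\dots,i_4)$ is a word, and a number $\theta\in\mathbb C$ with $|\theta|\le\varrho$. To these we associate the point
\[
X(t,\mathbf c,\theta):=\Big(\underbrace{\beta\sum_{l=0}^44^{-l}\phi_{i_l}}_{\text{pointer}},\ \ \underbrace{\Big(\sum_{j=0}^{t+2P}z_j^\zeta(\kappa_t\theta)\,e_{\mathsf c_j}\Big)_\zeta}_{\text{tapes}},\ \ \underbrace{\theta}_{\text{dial}},\ \ \underbrace{\tau t}_{\text{counter}}\Big).
\]
Let $K$ be the convex hull of all these points. It is compact. The pointer has norm at most $h/4$, and the other blocks have norm $\lesssim b\sqrt P+\chi b\sqrt k\le2c_1$. So $K$ lies in the unit ball if $c_1$ is small. The starting point is $w_0=X(0,\mathbf c,\theta_0')$, where $\mathbf c$ lists the word $(1,2,3,4,5)$ followed by the extra symbols.

\begin{lemma}[One exact step]\label{lem:step}
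Let $t<k$ and $X^-=X(t,(\mathsf c_1,\dots,\mathsf c_{t+1+2P}),\theta_t)$, where $\mathsf c_1=(i_1,\dots,i_5)$. Let $i_0\in[n-1]\setminus\{i_1,\dots,i_5\}$, and suppose that $\mathsf c_0=(i_0,\dots,i_4)$ is not in the list. Let $\M$ be diagonal, with entries in $[1,2]$ on the pointer, entry $1+\delta_t$ on $\phi_n$, and entries $1$ on $\phi_\star$, the tapes and the counter. Let $\theta_{t+1}$ solve \eqref{eq:dial}, and suppose that $|\theta_{t+1}|\le\varrho$. Then the SGN step from $X^-$ with sample $i_0$ and metric $\M$ leads exactly to
\[
X^+=X\big(t+1,(\mathsf c_0,\dots,\mathsf c_{t+1+2P}),\theta_{t+1}\big).
\]
\end{lemma}
\begin{proof}
The loss gradient at $X^-$ is $-\phi_{i_0}$. Let $\nu=h\phi_{i_0}-\M(X^+-X^-)$. By \eqref{eq:vi}, we must show that
\[
\ip\nu{\tilde X-X^+}\le0\qquad\text{for every }\tilde X=X(\tilde t,\tilde{\mathbf c},\tilde\theta).
\]
We bound the contribution of each block to this inner product. Write $u^-=\kappa_t\theta_t$, $u=\kappa_{t+1}\theta_{t+1}$ and $\tilde u=\kappa_{\tilde t}\tilde\theta$, and let $\Gamma=Su^--u$. By \eqref{eq:mu} and $k_0\ge P$, we have $|u-u^-|\le3\varrho/P$ and $|\Gamma|\le5\varrho/P$.

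\step{Bounding the pointer.} The coordinate of $\nu$ along $\phi_{i_0}$ is at least $h-2\beta=3\beta$. For $1\le l\le5$, its coordinate along $\phi_{i_l}$ lies in $[3\beta4^{-l},8\beta4^{-l}]$. Its other pointer coordinates vanish. So, for each $l\le4$, the indices $i_0,\dots,i_l$ carry the $l+1$ largest coordinates, with a gap of at least $\beta4^{-4}$ to the next one.

The pointer of $\tilde X$ is a combination of the five indicator vectors of the sets $\{\tilde i_0,\dots,\tilde i_l\}$, $0\le l\le4$, with fixed coefficients that are at least $\beta4^{-4}$. If $\tilde{\mathsf c}_0\ne\mathsf c_0$, one of these sets differs from $\{i_0,\dots,i_l\}$. Hence the pointer contributes at most
\begin{equation}\label{eq:c1}
-\beta^24^{-8}\,\one\{\tilde{\mathsf c}_0\ne\mathsf c_0\}.
\end{equation}

\step{Bounding the tapes.} On tape $\zeta$, the coordinate of $\nu$ at $\mathsf c_0$ is $-r_0$. At $\mathsf c_j$, for $1\le j\le t+1+2P$, it is
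\[
\nu_j^\zeta=z_{j-1}^\zeta(u^-)-z_j^\zeta(u),
\]
and at all other cells it is zero. We claim that $z_j^\zeta(v)$, for any $|v|\le\varrho$, and $\nu_j^\zeta$ are nonnegative and nonincreasing in $j$. For $1\le j\le P$, \eqref{eq:qsmooth} gives
\begin{align*}
z_{j-1}^\zeta(v)-z_j^\zeta(v)&\ge\frac{2b}P-\varrho|q_{j-1}-q_j|\ge\frac bP\big(2-O(c_1)\big),\\
\nu_j^\zeta-\nu_{j+1}^\zeta&\ge\frac{2b}{P^2}-|u||q_{j-1}-2q_j+q_{j+1}|-|u^--u||q_{j-1}-q_j|\ge\frac b{P^2}\big(2-O(c_1)\big).
\end{align*}
For $j>P$, the terms containing $q$ vanish, and $r$ is nonnegative, nonincreasing and convex. The claim follows for small $c_1$.

Set $\nu_0^\zeta:=\nu_1^\zeta$, and note that $\nu_1^\zeta\le r_0\le6b$. The part of $\nu$ on tape $\zeta$ is then
\[
\sum_{j=0}^{t+1+2P}\nu_j^\zeta e_{\mathsf c_j}-(r_0+\nu_1^\zeta)e_{\mathsf c_0}.
\]
The last term contributes nothing if $\tilde{\mathsf c}_0=\mathsf c_0$, because $z_0^\zeta\equiv r_0$. Otherwise it contributes at most $2r_0^2\le72b^2$. By the claim and the rearrangement inequality, the sum contributes at most
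\[
\sum_{j=1}^P\nu_j^\zeta\big(z_j^\zeta(\tilde u)-z_j^\zeta(u)\big)-\sum_{\tilde t+2P<j\le t+1+2P}\nu_j^\zeta r_j .
\]
In the second sum, $\nu_j^\zeta=\chi b/D$ and $r_j\ge\chi b$, so each term is at least $\tau^2/2$. We add up the first sum over $\zeta$, using \eqref{eq:S} and the identities
\[
\sum_\zeta\zeta=0,\qquad\sum_\zeta\re(\zeta x)\re(\zeta x')=2\re\big(x\overline{x'}\big).
\]
Altogether, the four tapes contribute at most
\begin{equation}\label{eq:c2}
\re\big[\Gamma\,\overline{(\tilde u-u)}\big]-2\tau^2(t+1-\tilde t)_++288b^2\,\one\{\tilde{\mathsf c}_0\ne\mathsf c_0\}.
\end{equation}

\step{Bounding the dial and the counter.} By \eqref{eq:dial}, the dial component of $\nu$ is $-\kappa_{t+1}\Gamma$. The counter component is $-\tau$. These blocks contribute
\begin{equation}\label{eq:c3}
-\re\big[\Gamma\,\overline{(\kappa_{t+1}\tilde\theta-u)}\big]-\tau^2(\tilde t-t-1).
\end{equation}

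Since $b\le c_1h$, the term \eqref{eq:c1} outweighs the last term of \eqref{eq:c2} for small $c_1$. The remaining terms of \eqref{eq:c2} and \eqref{eq:c3} add up to
\[
(\kappa_{\tilde t}-\kappa_{t+1})\re\big[\Gamma\,\overline{\tilde\theta}\big]-\tau^2|\tilde t-t-1|\le\chi|\tilde t-t-1|\Big(\frac{5\varrho^2}{Pk_0}-\frac{2b^2}D\Big).
\]
We have $\varrho^2=c_1^2b^2P$, $D\le3k$ and $k_0\ge c_0k/2$. So the right-hand side is nonpositive when $c_1^2\le c_0/15$.
\end{proof}

\subsection{Proof of the Lower Bound}
\begin{proof}[Proof of Proposition~\ref{prop:linear}]
We use the instance just constructed. Start from the word $(1,2,3,4,5)$ and read the draws $I_0,\dots,I_{k-1}$ in order. A draw is \emph{accepted} if it lies in $[n-1]$ and does not occur in the current word. In that case, it is placed at the front of the word and the last entry is dropped. All other draws are \emph{skipped}.

Let $N$ be the number of draws of the index $n$, and let $N^\dagger\ge N$ be the number of skipped draws. For $t<k$, let $\delta_t$ be $a$ times the number of draws of $n$ before the $(t+1)$-st accepted draw. If there is no such accepted draw, let $\delta_t=aN$. Define $\Phi_t$ as in Lemma~\ref{lem:detune}, and put $\delta_*=aN$ and $\Theta=aNk/P$.

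\step{A good event.} Let $\cG$ be the event that all the words produced are distinct and that no index in $[n-1]$ is drawn more than $1/a$ times. Condition on the set of times at which $n$ is drawn. Each other draw is then skipped with probability $5/(n-1)$, and each accepted draw is uniform among $n-6$ indices.

Two words that are fewer than five acceptances apart have different first entries. Two words that are at least five acceptances apart agree with probability at most $(n-6)^{-5}$. So, by \eqref{eq:regime}, some word is repeated with probability at most $k^2(n-6)^{-5}\lesssim k^{-1/2}$.

Let $l=\lfloor1/a\rfloor$, so that $l\ge1/(2a)\ge\frac12\log k$. Some index in $[n-1]$ is drawn $l+1$ times with probability at most
\[
\binom k{l+1}(n-1)^{-l}\le k\Big(\frac{ek}{l(n-1)}\Big)^l\le k(4e\delta)^l\le\frac1k,
\]
provided that $C_0$ is large. Since $\mathbb P(N\ge1)\le\omega$, we conclude that
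\begin{equation}\label{eq:moments}
\mathbb P(\cG^c\cap\{N\ge1\})\lesssim\omega k^{-1/2},\qquad\bE[N^\dagger\one\{N\ge1\}]\lesssim\omega\bar N,\qquad\bE N^2\le2\omega\bar N^2 .
\end{equation}

\step{A pathwise estimate.} Write $[w]\in\mathbb C$ for the dial component of $w$. We claim that, for all $s\le k$,
\begin{equation}\label{eq:path}
\big|[\Delta_s]+\ii\theta_s'\Phi_s\big|\lesssim\varrho\Theta^2+\big(hN^\dagger+\varrho\one_{\cG^c}\big)\one\{N\ge1\}.
\end{equation}
If $N=0$, the left-hand side vanishes. It is always at most $\varrho(2+\Theta)$, because $|[w]|\le\varrho$ on $K$ and $\Phi_s\le\Theta$. So we may assume that $N\ge1$, $\Theta\le1$ and $\cG$ holds. Let $\theta$ be the solution in Lemma~\ref{lem:detune}.

Let $t(s)$ be the number of accepted draws among the first $s$. Let $\mathbf c(s)$ list the words produced so far, newest first, followed by the extra symbols. Put $\tilde w_s=X(t(s),\mathbf c(s),\theta_{t(s)})$. At an accepted draw, the metric of the run on $\s$ has the form required by Lemma~\ref{lem:step}, so $\tilde w_{s+1}$ is the SGN step from $\tilde w_s$. At a skipped draw, $\tilde w_{s+1}=\tilde w_s$.

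Hence Lemma~\ref{lem:energy} applies to $w_s-\tilde w_s$ with $\psi_s=\phi_{I_s}$. Here $f_s=0$ at accepted draws, by \eqref{eq:mono}, and $f_s=-h\nabla\ell(\tilde w_s;\bm z_{I_s})$ at skipped draws, by \eqref{eq:vi}. This gives $\|w_s-\tilde w_s\|\lesssim hN^\dagger$. Moreover, \eqref{eq:mu} gives $|\theta_s-\theta_{t(s)}|\le2\varrho N^\dagger/P\le hN^\dagger$. Therefore $[w_s]=\theta_s+O(hN^\dagger)$.

In the run on $\s'$, the metric on the dial is the identity, so the same argument gives $[w_s']=\theta_s'+O(hN^\dagger)$. Now \eqref{eq:path} follows from Lemma~\ref{lem:detune} and $\varrho\delta_*\le hN^\dagger$.

\step{Taking expectations.} Let $\vartheta=\delta k/P\le1/C_1$. Note that $\varrho k^{-1/2}\le h$. Taking imaginary parts in \eqref{eq:path} and using \eqref{eq:moments}, we get
\begin{equation}\label{eq:mean}
\bE\ip{\phi_\star}{\Delta_s}=-\re(\theta_s')\,\bE\Phi_s+O\big(\omega(\varrho\vartheta^2+h\bar N)\big),\qquad s\le k .
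\end{equation}
Let $N'$ count the draws of $n$ among the first $\lceil k_0/4\rceil$ draws. For $k_0/4\le t\le k_0/2-1$, we have $\delta_t\ge aN'$ and $\kappa_{t+1}\ge1/2$. For these $t$, it follows that $\gamma_t\ge(1\wedge aN')/6$ and $\im\mu_t\gtrsim1/P$. By \eqref{eq:binom} and $ak/n=\omega\delta\le1$,
\begin{equation}\label{eq:main}
\theta_k'\,\bE\Phi_k\gtrsim\omega\varrho\vartheta .
\end{equation}
The constants in \eqref{eq:mean} and \eqref{eq:main} do not depend on $C_1$ or $C_0$. With $P_0=\max\{\sqrt k,\delta k\}$, we have $P_0\le P\le2C_1P_0$. Checking the two possible values of $P_0$ against \eqref{eq:param} gives
\[
\varrho\vartheta=c_1^2\big(1\wedge h\sqrt P\big)\frac{\delta k}P\ge\frac{c_1^2}{2C_1}\big(1\wedge h\sqrt{P_0}\big)\frac{\delta k}{P_0}\ge\frac{c_1^2}{2C_1}R\ge\frac{c_1^2C_0}{2C_1}h\bar N .
\]
Choose $C_1$ and then $C_0$ so large that the error term in \eqref{eq:mean} is at most $\frac14\theta_k'\bE\Phi_k$. Then
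\[
|\bE\ip{\phi_\star}{\Delta_k}|\ge\tfrac34\theta_k'\bE\Phi_k\gtrsim\omega R\gtrsim\fS .
\]

\step{The averaged iterate.} Suppose that $h\le k^{-1/2}$, so that $\chi=1$. For $s\ge k_0$, we have $\mu_s=0$, and hence $\theta_s'=\theta_k'$ and $\Phi_s=\Phi_k$. For $s<k_0$, we have $|\theta_s'|\le C_*\theta_k'$ and $0\le\Phi_s\le\Phi_k$. Thus
\[
\frac1k\sum_{s<k}\re(\theta_s')\,\bE\Phi_s\ge(1-c_0-c_0C_*)\,\theta_k'\bE\Phi_k\ge\tfrac12\theta_k'\bE\Phi_k .
\]
Averaging \eqref{eq:mean} over $s<k$ gives $|\bE\ip{\phi_\star}{\widehat w_k-\widehat w_k'}|\ge\frac14\theta_k'\bE\Phi_k\gtrsim\fS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the inputs $\bm x_1,\dots,\bm x_{n+2}$ be the standard basis of $\bR^{n+2}$. Since $\tanh$ is odd, the law of large numbers shows that the Gram matrix of the vectors $\nabla\varphi(\bm x_j;w_0)$ converges in probability to $\sigma_\star^2\bm I$, where
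\[
\sigma_\star^2=\bE_{g\sim\mathcal N(0,1)}\big[\tanh^2g+(1-\tanh^2g)^2\big]\in[3/4,1].
\]
By polar decomposition, and because $\varepsilon\to0$, there are orthonormal vectors $\psi_1,\dots,\psi_{n+2}\in\bR^p$ such that
\[
\varepsilon':=\max_j\ \sup_{\|w-w_0\|\le2}\|\nabla\varphi(\bm x_j;w)-\sigma_\star\psi_j\|\longrightarrow0\quad\text{in probability}.
\]
This gives (i) for any training set with distinct inputs among the $\bm x_j$.

Take the instance of Proposition~\ref{prop:linear} for the parameters $(\sigma_\star^2h,\sigma_\star^2a)$, whose rate is $\gtrsim\fS$. Denote its starting point by $v_0$. The instance does not depend on $m$, so for large $m$ there is a linear isometry $U$ from its space into $\bR^p$ with $U\phi_j=\psi_j$ for all $j$. Let $\cC=w_0+U(K-v_0)$. For $j\le n+1$, give $\bm x_j$ the label $\sigma_\star(y_j-\ip{\phi_j}{v_0})\in[-1,1]$, and form $\s$ and $\s'$ as in the instance.

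Recall that $\varphi(\cdot\,;w_0)=0$. Under the change of variables $w=w_0+U(v-v_0)$, inequality \eqref{eq:vi} for the affine model $\sigma_\star\ip{\psi_j}{w-w_0}$ becomes that of the instance. By Lemma~\ref{lem:lin}, the iterates of the network differ from those of this affine model by $O(\varepsilon'hk(1+ak))=o(1)$, uniformly over the draws. In addition, $|\varphi(\bm x_{n+2};w)-\sigma_\star\ip{\psi_{n+2}}{w-w_0}|\le2\varepsilon'$ on $\cC$. Hence, with probability tending to one over $w_0$,
\[
\bE\|\Delta_k\|\gtrsim\fS\qquad\text{and}\qquad\big|\bE[\varphi(\bm x_{n+2};w_k)-\varphi(\bm x_{n+2};w_k')]\big|\gtrsim\fS .
\]
When $h\le k^{-1/2}$, the second inequality also holds for $\widehat w_k$ and $\widehat w_k'$.

Finally, $\ell(w;(\bm x,-1))-\ell(w;(\bm x,1))=2\varphi(\bm x;w)$. So, at one of the two test samples $(\bm x_{n+2},\pm1)$, the expected losses differ by at least as much as the expected predictions. This proves (ii) and (iii).
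\end{proof}

\end{document}
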